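# How Much Noise Can a Stochastic Adams Solver Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

SA-Solver (Xue et al., 2023) samples diffusion models by applying Adams methods to a family of SDEs with noise scale $\tau$. In its experiments the best $\tau$ grows with the number $N$ of function evaluations, while its convergence theory holds $\tau$ fixed. We ask how fast $\tau$ may grow. Fix the dimension and the range of noise levels, and let $\tau$ be large and $\tau^2/N$ small. We prove that, for every multistep configuration, the worst-case total variation error over all data distributions has exact order $\min\{1,\tau^5/N^2\}$. The solver therefore breaks down at $\tau\asymp N^{2/5}$, and neither more Adams steps nor a corrector moves this threshold. The cause is a ratchet effect, whose strength depends on one moment of the weights. The weights $(11,-7,2)/6$ cancel it at leading order. At the same cost they give error $O(\tau^4/N^2+\tau^7/N^3)$ for all data, and so tolerate any $\tau=o(N^{3/7})$.

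## 1 Introduction

A diffusion model can be sampled with any member of a family of reverse SDEs that share their marginals and differ in the amount of injected noise [2, 3]. Xue et al. [1] index this family by a noise scale $\tau$ and discretize it with stochastic Adams predictors and correctors. They observe that a larger budget calls for more noise. On CIFAR10, their best $\tau$ rises from 0.4 at 15 function evaluations (NFEs) to 1.8 at 95. They leave the choice of $\tau$ as a function of the budget open.

This raises a question that comes before tuning: how much noise can the solver take before its output is wrong, even with a perfect network? The strong error bounds of [1] do not say, since their constants depend on $\tau$. The effective step size is about $\tau^2/N$, so one might expect any $\tau=o(N^{1/2})$ to be safe. This is false.

We prove three results.

1. Every multistep configuration of SA-Solver has total variation (TV) error $O(\tau^5/N^2)$, with no assumption on the data and an additive term for the score error.
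2. For large $\tau$ this rate is attained in dimension one, so the critical noise scale is $N^{2/5}$.
3. Changing three coefficients gives a solver with error $O(\tau^4/N^2+\tau^7/N^3)$. For suitable data and $N^{2/5}\ll\tau\ll N^{3/7}$, its error tends to zero while that of SA-Solver tends to one.

## 2 Related Works

**Stochastic multistep solvers.** The analysis in [1] builds on [5] and gives strong order one at fixed $\tau>0$. Jiao et al. [6] show that strong order one is sharp for SDE-DPM-Solver++(2M) [4]. Pfarr et al. [7] prove Wasserstein order $3/2$ for Runge–Kutta samplers with Lipschitz scores, and note that SA-Solver has no end-to-end guarantee. Weak error expansions for multistep methods on general SDEs are studied in [8].

**Guarantees for general data.** DDPM has TV error $\tilde O(d/N)$ [10]. Purpose-built samplers reach second order [11, 12] or polylogarithmic dependence on the accuracy [13]. These works track the dimension, which we do not. They concern other algorithms and give no sharp dependence on a noise scale.

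**Choice of stochasticity.** The interaction of noise with score error is studied in continuous time in [14, 15]. Hurault et al. [16] optimize the noise scale for Euler–Maruyama using small-step expansions. A trade-off between noise, steps and score accuracy appears in [17]. We know of no earlier critical growth rate for $\tau$ in a multistep sampler.

**Techniques.** We use weak error expansions [18], modified drifts found by integration by parts [19], the postprocessing idea of [20], a Girsanov comparison as in [9], and periodic correctors [21]. Directed motion in asymmetric periodic potentials is the classical Brownian ratchet [22].

## 3 Preliminary

Let $\nu$ be the data distribution on $\mathbb R^d$. After dividing the state by $\alpha_t$, the marginal and the exact data prediction at noise level $\sigma$ are
$$p_\sigma=\nu*\mathcal N(0,\sigma^2I),\qquad D_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x).$$
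We take a constant $\tau\ge1$ and the grid $\sigma_n=\sigma_0e^{-n\Lambda/N}$, where $\Lambda\ge1$. Put
$$\vartheta=\frac1{1+\tau^2},\qquad T=\frac\Lambda\vartheta,\qquad c=\frac TN .$$
With $\sigma=\sigma_0e^{-\vartheta t}$, the variance-controlled SDE of [1] reads
$$dX=(D_\sigma(X)-X)\,dt+\sigma\sqrt{2(1-\vartheta)}\,dW,\qquad 0\le t\le T.$$
We study the schemes
$$x_{n+1}=e^{-c}x_n+(1-e^{-c})\sum_{j=0}^m\beta_jD_{\sigma_{n-j}}(x_{n-j})+\sigma_{n+1}\sqrt{1-e^{-2(1-\vartheta)c}}\;\xi_n, \tag{1}$$
with independent standard Gaussian $\xi_n$.

Call (1) *admissible* if the weights $\beta_j(c,\vartheta)$ are smooth on $[0,\infty)\times[0,\frac12]$, sum to one, and satisfy $\sum_j j\beta_j(0,\vartheta)=-\frac12$. The warm-up steps $n<m$ may use any smooth weights that sum to one and vanish for $j>n$. Define
$$\mu=\sum_j j^2\beta_j(0,0),\qquad \zeta=\sum_j j\,\partial_c\beta_j(0,0).$$

**Proposition 3.1.** Consider SA-Solver [1, Algorithm 1] with an $s$-step predictor and an $\hat s$-step corrector, where $\hat s=0$ means no corrector. Unless $(s,\hat s)=(1,0)$, its predicted points follow an admissible scheme, with $\mu$ as follows.

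| | $\hat s=0$ | $\hat s=1$ | $\hat s\ge2$ |
|---|---|---|---|
| $s=1$ | excluded | $-1/2$ | $-2/3$ |
| $s=2$ | $-1/2$ | $1/2$ | $1/3$ |
| $s\ge3$ | $1/3$ | $1/2$ | $1/3$ |

The proof is in Appendix A. We take the last predicted point $x_N$ as the output, so a run costs $N$ NFEs.

## 4 The Critical Noise Scale of SA-Solver

### 4.1 Upper bound

For a learned model $\hat D$, let
$$\varepsilon_{\rm sc}^2=\frac\Lambda N\sum_{n<N}\sigma_n^{-2}\,\mathbb E_{p_{\sigma_n}}|\hat D_{\sigma_n}-D_{\sigma_n}|^2,\qquad \varepsilon_0=\mathrm{TV}(x_0,p_{\sigma_0}).$$

**Theorem 4.1 (Convergence in law).** Run an admissible scheme with any measurable $\hat D$. For every $\nu$, $N$, $\tau\ge1$ and $\Lambda\ge1$,
$$\mathrm{TV}(x_N,p_{\sigma_N})\le\varepsilon_0+C\Big(\frac{\Lambda^{5/2}\tau^5}{N^2}+\tau\varepsilon_{\rm sc}\Big),$$
where $C$ depends only on $d$ and the weights.

The proof is in Appendix B.

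### 4.2 Lower bound

Let $\mathcal E(N,\tau)=\sup_\nu\mathrm{TV}(x_N,p_{\sigma_N})$, with the exact model and $x_0\sim p_{\sigma_0}$.

**Theorem 4.2 (Sharpness).** Fix $d$, $\Lambda$ and an admissible scheme with $\mu\ne1/6$. There is $C$ such that, whenever $C\le\tau\le\sqrt N/C$,
$$\mathcal E(N,\tau)\ge\frac1C\min\Big\{1,\frac{\tau^5}{N^2}\Big\}\qquad\text{and}\qquad \mathcal E(N,\tau)\ge1-C\Big(\frac{N^2}{\tau^5}+\frac\tau{\sqrt N}\Big)^2.$$

The proof is in Appendix C. Since $1/6$ does not occur in Proposition 3.1, the two theorems give the following.

**Corollary 4.3.** Let $\tau\ge1$ vary with $N$ so that $\tau^2/N\to0$. For every multistep configuration of SA-Solver, $\mathcal E\to0$ if and only if $\tau=o(N^{2/5})$. If $\tau/N^{2/5}\to\infty$, then $\mathcal E\to1$.

**Remark 1.** The supremum is unchanged if we allow only finitely supported data. Under weak convergence of $\nu$, the functions $p_\sigma$, $D_\sigma$ and the density of $(x_0,\dots,x_N)$ converge pointwise, so Scheffé's lemma applies.

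### 4.3 The discretization as a ratchet

Freeze the noise level at $\sigma=1$, that is, set $\vartheta=0$. Write
$$f=\nabla\log p,\qquad J=\nabla D,\qquad \operatorname{div}_pu=p^{-1}\nabla\cdot(pu),\qquad g=\operatorname{div}_pJ.$$
Lemma B.3 shows that, to leading order, the discretization acts on $p$ as an extra drift $c^2\mathcal F$, where
$$\mathcal F=\frac{1-6\mu}{12}\,(\nabla f)\,g+\zeta g+\nabla\Phi,\qquad \Phi=\frac{3\mu-1}6\operatorname{div}_pg-\frac1{24}|J|_F^2. \tag{2}$$

Suppose $p$ is periodic on the line, and let $\langle\cdot\rangle$ be the average over a period. Then $g=f''+f+ff'$, so
$$\langle\mathcal F\rangle=\frac{1-6\mu}{12}\,\langle ff'^2\rangle . \tag{3}$$
For an asymmetric profile this average need not vanish. Samples are then carried a distance of order $c^2T$, while diffusion spreads them over $\sqrt T$. The ratio of these lengths is $c^2\sqrt T\asymp\tau^5/N^2$.

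## 5 Cancelling the Ratchet

### 5.1 A three-step solver

If $\mu=1/6$ and $\zeta=0$, then (2) is the gradient of a local expression. Such a drift only reweights $p$ by $1+c^2\Phi$, and its effect does not accumulate. The unique constant three-step weights with this property give
$$x_{n+1}=e^{-c}x_n+(1-e^{-c})\,\frac{11D_n-7D_{n-1}+2D_{n-2}}6+\sigma_{n+1}\sqrt{1-e^{-2(1-\vartheta)c}}\;\xi_n, \tag{4}$$
where $D_n=D_{\sigma_n}(x_n)$. The same three numbers are known from third-order ENO reconstruction [23].

**Theorem 5.1 (Improved convergence).** In the setting of Theorem 4.1, suppose $\mu=1/6$ and $\zeta=0$, as in (4). Then
$$\mathrm{TV}(x_N,p_{\sigma_N})\le\varepsilon_0+C\Big(\frac{\Lambda^3\tau^4}{N^2}+\frac{\Lambda^{7/2}\tau^7}{N^3}+\tau\varepsilon_{\rm sc}\Big).$$

The proof is in Appendix B. By Theorem 4.2, no admissible scheme can improve on $\tau^5/N^2$ unless $\mu=1/6$.

### 5.2 Connection with other samplers

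**SDE-DPM-Solver++(2M).** This is (1) with $\tau=1$ and weights $(3/2,-1/2)$. Theorem 4.1 shows that it has order two in TV for all data, although its strong order is one [6].

**The 3-step SA-Predictor.** Mix its weights with those of (4) in proportions $\vartheta$ and $1-\vartheta$. The resulting scheme satisfies Theorem 5.1 and reduces to the third-order ODE predictor at $\tau=0$.

**DDIM.** The 1-step predictor has $\sum_j j\beta_j=0$ and is not covered.

## 6 A Closed-Form Check

We report no numerical experiments, but (2) can be tested exactly. Take $\vartheta=0$, $\sigma=1$, weights $(3/2,-1/2)$, and a Gaussian $p$ on the line with $D(x)=Jx$.

Then (1) is an AR(2) process. With $q=(1-e^{-c})/2$, its stationary variance divided by that of $p$ is
$$\frac{(1+qJ)(1-q)}{(1-qJ)(1-q+2qJ)}=1-\tfrac12c^2J(1-J)+O(c^3).$$
Formula (2) gives $\mathcal F=\frac12J(1-J)f$, which predicts the same ratio.

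## 7 Conclusions

The worst-case error of SA-Solver has order $\tau^5/N^2$, and its critical noise scale is $N^{2/5}$ for every multistep configuration. One condition on the weights removes the responsible term and permits any $\tau=o(N^{3/7})$.

These are worst-case statements for constant $\tau$ and a uniform log-SNR grid. The hard distribution depends on $\tau$, and the constants depend on the dimension. We do not know whether $3/7$ is sharp for (4), or whether longer weights can approach $1/2$.

## References

[1] S. Xue, M. Yi, W. Luo, S. Zhang, J. Sun, Z. Li, Z.-M. Ma. SA-Solver: Stochastic Adams solver for fast sampling of diffusion models. NeurIPS, 2023.

[2] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[3] T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.

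[4] C. Lu et al. DPM-Solver++. arXiv:2211.01095.

[5] E. Buckwar, R. Winkler. Multistep methods for SDEs and their application to problems with small noise. SIAM J. Numer. Anal. 44, 2006.

[6] Y. Jiao, N. Li, C. Cai, Y. Wei, G. Li. Forward-value discretization. arXiv:2611.14328.

[7] E. Pfarr, R. Timofte, F. Werner. Stochastic sampling for generative diffusion models. arXiv:2601.18425.

[8] A. Aggarwal. Weak error analysis and small-noise optimization of stochastic linear multistep methods for Itô and Lévy SDEs. Research Science Institute report, 2025.

[9] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[10] G. Li, Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.

[11] G. Li, C. Cai. Provable acceleration for diffusion models under minimal assumptions. arXiv:2410.23285.

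[12] Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754.

[13] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

[14] Y. Cao et al. Exploring the optimal choice for generative processes in diffusion models. arXiv:2306.02063.

[15] B. Schaeffer et al. The effect of stochasticity in score-based diffusion sampling. arXiv:2506.11378.

[16] S. Hurault, T. Moreau, G. Peyré. Geometry-aware discretization error of diffusion models. arXiv:2605.08392.

[17] Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

[18] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl. 8, 1990.

[19] A. Abdulle, G. Vilmart, K. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. SIAM J. Numer. Anal. 52, 2014.

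[20] G. Vilmart. Postprocessed integrators for the high order integration of ergodic SDEs. SIAM J. Sci. Comput. 37, 2015.

[21] A. Bensoussan, J.-L. Lions, G. Papanicolaou. *Asymptotic Analysis for Periodic Structures*. 1978.

[22] P. Reimann. Brownian motors: noisy transport far from equilibrium. Phys. Rep. 361, 2002.

[23] C.-W. Shu. Essentially non-oscillatory and weighted essentially non-oscillatory schemes for hyperbolic conservation laws. Lecture Notes in Math. 1697, 1998.

## A Proof of Proposition 3.1

Let $x_n$ and $\bar x_n$ be the predicted and corrected points. The model is evaluated at $x_n$, and both stages use the same noise $\eta_n$:
$$x_{n+1}=e^{-c}\bar x_n+P_n+\eta_n,\qquad \bar x_{n+1}=e^{-c}\bar x_n+\hat P_n+\eta_n .$$
Here $P_n$ and $\hat P_n$ are the integrals of the two interpolating polynomials against $ce^{-c(1-r)}dr$ on $[0,1]$. Without a corrector, $\hat P_n=P_n$. Eliminating $\bar x_n$ gives
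$$x_{n+1}=e^{-c}x_n+P_n+e^{-c}(\hat P_{n-1}-P_{n-1})+\eta_n .$$
The weights of $P_n$ and of $\hat P_n$ are $c$ times entire functions, and each set sums to $1-e^{-c}$. So this is (1) with $m=\max(s,\hat s)$.

At $c=0$, let $B(y)=\sum_j\beta_je^{-jy}$. Then $B=B_s+e^{-y}(\hat B_{\hat s}-B_s)$, where $B_s$ and $\hat B_{\hat s}$ are the Adams–Bashforth and Adams–Moulton symbols, and $\hat B_0=B_s$.

We have $B_1=1$. Every other symbol equals $1+y/2+\mu'y^2/2+O(y^3)$, with $\mu'=-1/2$ for $B_2$, $\mu'=1/2$ for $\hat B_1$, and $\mu'=1/3$ for the higher ones. Thus $B=\hat B_{\hat s}+O(y^3)$ if $s\ge2$, and $B=\hat B_{\hat s}-y^2/2+O(y^3)$ if $s=1$. This gives admissibility and the table. ∎

## B Derivations and Proofs for the Upper Bounds

### B.1 Preliminary

Both bounds are trivial unless $c$ is small, which we assume. Put $\epsilon=\sqrt c$, $\kappa=1-\vartheta$ and $t_n=nc$, and index $\sigma,p,D$ by $t$. The noise at time $t$ has standard deviation $\epsilon a\sigma_t$, where
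$$a=e^{-\vartheta c}\big((1-e^{-2\kappa c})/c\big)^{1/2}$$
is smooth and equals $a_0=\sqrt{2\kappa}$ at $c=0$.

Encode the history as $z=(x,w_1,\dots,w_m)$, with $x_{n-j}=x-\epsilon a\sum_{i\le j}\sigma_{t-ic}w_i$. One step is
$$w_0=\xi+\frac{\epsilon F}{a\sigma_t},\qquad x'=x+\epsilon a\sigma_tw_0,\qquad w'=(w_0,\dots,w_{m-1}), \tag{5}$$
where
$$F=\frac{1-e^{-c}}c\sum_j\beta_j\big(D_{t-jc}(x_{n-j})-x\big).$$
Call this Markov kernel $K_t$. Let $K_t^\delta$ be the kernel with $\xi$ replaced by $\xi+\delta(x)$.

Write $\gamma$ for the standard Gaussian density and $\mathbb E_w$ for integration against $\gamma(w)$. At time zero we append an independent $w\sim\gamma$, which the warm-up never uses.

The *jets* are the functions $\sigma_t^{|\alpha|}\partial^\alpha\log p_t(x)$ with $|\alpha|\ge1$. Let $\mathcal P$ be the algebra of polynomials in $w$ and the jets, with coefficients that are smooth in $\vartheta$ and independent of $\nu$. Since $\partial_tp_t=-\vartheta\sigma_t^2\Delta p_t$, we have $\partial_t(p_t\mathcal P)\subset\vartheta p_t\mathcal P$. By scaling, each one-step computation can be made at $\sigma_t=1$.

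Finally, define the shift $(Sh)(x,w)=\mathbb E\,h(x,w_2,\dots,w_m,\xi)$. It satisfies $\mathbb E_wS=S^m=\mathbb E_w$.

### B.2 Outline of the Proof

We construct a joint density for the state and its history, with the correct $x$-marginal. The scheme transports this density almost exactly once its noise is shifted by a small $\delta$. Removing the shift costs $\sum|\delta|^2$ in KL divergence. No mixing or contraction is needed.

### B.3 Lemmas for the Proof

**Lemma B.1 (Moments).** Let $x\sim\nu*\mathcal N(0,\varsigma^2I)$ with $\varsigma^2/\sigma_t^2\in[\frac12,\frac32]$. Every moment of every jet is bounded independently of $\nu$.

*Proof.* Take $\sigma_t=1$, and let $X\sim\nu$ and $Z\sim\gamma$. The ratio $\partial^\alpha p/p$ is the conditional expectation of a Hermite polynomial in $Z$ given $X+Z=x$. Jets are polynomials in these ratios, so Jensen's inequality settles the case $\varsigma=1$. By data processing, the $\chi^2$ divergence of the law of $x$ from $p$ is at most that of $\mathcal N(0,\varsigma^2I)$ from $\gamma$, which is bounded. Apply Cauchy–Schwarz. ∎

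**Lemma B.2 (Expansion in $L^1$).** Let $\rho_t=p_t\gamma\,(1+\sum_{k\ge1}\epsilon^kh_k)$ and $\delta=\sum_{k\ge1}\epsilon^kv_k$ be finite sums, with $h_k\in\mathcal P$ and with $v_k\in\mathcal P^d$ independent of $w$. Then $\rho_tK_t^\delta$ and $\rho_{t+c}$ have expansions in $\epsilon$ to every order, in $L^1$ and uniformly in $\nu$, with coefficients in $p_t\gamma\,\mathcal P$. The coefficient of $\epsilon^k$ in their difference is
$$p_t\gamma\,\big((S-I)h_k+w_1\cdot v_k+\text{terms determined by }h_j,v_j\text{ with }j<k\big).$$

*Proof.* The joint density of $(x',w_0,w)$ is $\rho_t(x,w)\gamma(\xi)$, where $x=x'-\epsilon aw_0$ and $\xi=w_0-\epsilon F/a-\delta$. Differentiate in $\epsilon$ with $(x',w_0,w)$ fixed. Each derivative is $p_t(x)\gamma(w)\gamma(\xi)$ times a polynomial with bounded coefficients in $\xi$, $w$ and the jets at the points $(t-jc,x_{n-j})$.

The change of variables $(x',w_0)\mapsto(x,\xi)$ has Jacobian one. Under $p_t\gamma\gamma$, each $x_{n-j}$ has law $\nu*\mathcal N(0,(1+O(c))I)$. Lemma B.1 and Hölder's inequality therefore bound each derivative in $L^1$. Apply Taylor's formula and integrate out $w_m$. The argument for $\rho_{t+c}$ is the same. ∎

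**Lemma B.3 (Transported density).** Let $\chi\in\mathcal P$ be independent of $w$. We can choose $h_k,v_k$ for $k\le13$ such that $\mathbb E_wh_4=\chi$, all other $\mathbb E_wh_k$ vanish, and
$$\|\rho_tK_t^\delta-\rho_{t+c}\|_1\le C\big(c^7+\vartheta c^3\,\mathbf 1_{\chi\ne0}\big).$$
Moreover $v_1=v_3=0$, $v_k=0$ for even $k$, and
$$a_0v_5=\nabla\chi-\mathcal F+\vartheta v\qquad\text{for some }v\in\mathcal P^d,$$
with $\mathcal F$ given by (2).

*Proof.* **Step 1: induction.** We match $\rho_tK_t^\delta$ through order $\epsilon^{13}$ with
$$\rho_{t+c}+c^2\gamma\,[(p\chi)_t-(p\chi)_{t+c}].$$
The added term is $O(\vartheta c^3)$ in $L^1$. Tested against $\psi\in C_c^\infty(\mathbb R^d)$, the difference of the $x$-marginals is
$$\int\rho_t\,(K_t^\delta\psi-\psi)-\int(p_{t+c}-p_t)\psi. \tag{6}$$

Every Taylor coefficient of (6) involves only derivatives of $\psi$. Integration by parts puts the coefficient of $\epsilon^{k+1}$ in the form
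$$\int p\,(a_0v_k+\mathcal F_{k+1})\cdot\nabla\psi,\qquad \mathcal F_{k+1}\in\mathcal P^d.$$
Since $K_t^\delta\psi-\psi=O(\epsilon^2)$, the field $\mathcal F_{k+1}$ depends only on $h_j,v_j$ with $j<k$.

Suppose the densities match through order $k-1$ and their $x$-marginals through order $k$, as they do for $k=1$. Choose $v_k$ to cancel the coefficient above. By Lemma B.2, the equation at order $k$ is $(I-S)h_k=u_k$, with $u_k$ known. The marginals match at this order, so $\mathbb E_wu_k=0$. Take $h_k=\sum_{i<m}S^iu_k$, adding $\chi$ when $k=4$. This closes the induction.

The step (5) is invariant under a simultaneous sign change of $\epsilon,w,\xi,\delta$. Inductively, $h_k$ has parity $(-1)^k$ in $w$, the odd coefficients of (6) vanish, and we may take $v_k=0$ for even $k$.

It remains to compute (6) through order $c^3$ with $\delta=0$. We first take $\chi=0$. Conditional expectations given $x$ are taken with the weight $\rho/p$, and the identities below are between Taylor coefficients.

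**Step 2: orders $c$ and $c^2$.** Put
$$A=f\cdot\nabla+\kappa\Delta,\qquad L=\Delta+f\cdot\nabla,\qquad \mathcal L=\partial_t+(D_t-x)\cdot\nabla+\kappa\sigma_t^2\Delta.$$
In products containing $A$, the coefficients are frozen at $x$.

At order $c$, the scheme and the SDE both give $A\psi$, so $v_1=0$. Then $h_1=(a_0^{-1}-a_0)f\cdot\sum_iw_i$. Hence, given $x$, the vector $x_{n-j}-x$ has leading mean $jc(2\kappa-1)f$ and leading covariance $2\kappa jcI$. It follows that
$$\mathbb E[F\mid x]=f-\tfrac c2\,(f+\mathcal L^-D)+O(c^2),\qquad \mathcal L^-=-\partial_t+\kappa\Delta+(2\kappa-1)f\cdot\nabla.$$
The noise variance is $2\kappa c-2\kappa(1+\vartheta)c^2+O(c^3)$. So the coefficient of $c^2$ in $\mathbb E[K\psi\mid x]$ is
$$\tfrac12A^2\psi-\tfrac12(f+\mathcal L^-D)\cdot\nabla\psi-\kappa(1+\vartheta)\Delta\psi.$$
On the other hand,
$$\mathcal L^2\psi=A^2\psi+(\mathcal LD-f)\cdot\nabla\psi+2\kappa J:\nabla^2\psi-2\kappa(1+\vartheta)\Delta\psi.$$
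Using $\mathcal L+\mathcal L^-=2\kappa L$ and $LD=g$, we obtain
$$\mathbb E[K\psi\mid x]=\psi+c\mathcal L\psi+\tfrac12c^2\mathcal L^2\psi-c^2\kappa\operatorname{div}_p(J\nabla\psi)+O(c^3). \tag{7}$$
The divergence term integrates to zero against $p$. The other terms give the expansion of $\int p_{t+c}\psi$. Thus $v_3=0$.

**Step 3: order $c^3$ at $\vartheta=0$.** Now $\mathcal L=L$, which is symmetric in $L^2(p)$. Put
$$G_j=\mathbb E[D(x_{n-j})\mid x],\qquad \omega_k=\sum_i\beta_i\min(i,k),\qquad \omega=\sum_k\beta_k\omega_k,$$
with the weights evaluated at $c=0$. To leading order,
$$\operatorname{Cov}(D(x_{n-k}),F\mid x)=2c\,\omega_kJ^2,\qquad \operatorname{Cov}(F\mid x)=2c\,\omega J^2.$$

We know that $\rho K=\rho+O(\epsilon^5)$. Also, through order $c^2$, the history enters $K\psi$ only through $cF\cdot\nabla\psi$. Therefore
$$\int pG_{k+1}\psi=\int pG_k\,\mathbb E[K\psi\mid x]+2c^2\omega_k\int pJ^2\nabla\psi+O(\epsilon^5).$$
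Insert (7), integrate by parts, and iterate from $G_0=D$:
$$G_j=D+jc\,g+c^2\Big[\tfrac{j^2}2Lg-\Big(j+2\sum_{k<j}\omega_k\Big)\operatorname{div}_pJ^2\Big]+O(\epsilon^5).$$
The identity $\sum_{k<j}\min(i,k)+\sum_{k<i}\min(j,k)=ij-\min(i,j)$ gives
$$\sum_j\beta_j\Big(j+2\sum_{k<j}\omega_k\Big)=-\tfrac14-\omega.$$
Consequently $\mathbb E[F\mid x]=f+cF_1+c^2F_2+\cdots$, where
$$F_1=-\tfrac12(f+g),\qquad F_2=\tfrac16f+(\tfrac14+\zeta)g+\tfrac\mu2Lg+(\tfrac14+\omega)\operatorname{div}_pJ^2.$$

The noise variance is $2(c-c^2+\frac23c^3+\cdots)$. The coefficient of $c^3$ in $\mathbb E[K\psi\mid x]$ is thus
$$F_2\cdot\nabla\psi+\tfrac23\Delta\psi+F_1\cdot L\nabla\psi-L\Delta\psi+\tfrac16A^3\psi+\omega J^2:\nabla^2\psi.$$
To integrate $A^3\psi=f\cdot A^2\nabla\psi+A^2\Delta\psi$, use $pf=\nabla p$. This gives
$$\int pA^3\psi=-2\int p\,\nabla f:L\nabla^2\psi=-2\int p\,(LJ):\nabla^2\psi.$$
So the coefficient of $c^3$ in (6) is $\int p\,\mathcal F\cdot\nabla\psi$, with
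$$\mathcal F=F_2-\tfrac23f+LF_1+\tfrac13\operatorname{div}_p(LJ)-\omega\operatorname{div}_pJ^2.$$
Substituting $Lf=g-f$ and $LJ=\nabla g-J^2+J$ yields
$$\mathcal F=(\tfrac1{12}+\zeta)g+\tfrac{3\mu-1}6Lg-\tfrac1{12}\operatorname{div}_pJ^2.$$
Both $D$ and $g=\nabla(\log p+\frac12|f|^2+\nabla\cdot f)$ are gradients. Hence
$$Lg=\nabla\operatorname{div}_pg-(\nabla f)g,\qquad \operatorname{div}_pJ^2=g+(\nabla f)g+\tfrac12\nabla|J|_F^2,$$
and (2) follows.

A nonzero $\chi$ first enters (6) at order $c^3$, where it adds $\int p\chi L\psi=-\int p\nabla\chi\cdot\nabla\psi$. Smoothness of the coefficients in $\vartheta$ now gives the stated choice of $v_5$. ∎

**Lemma B.4 (Warm-up).** Run the scheme with the exact model from $p_0\gamma$, and put $n_0=4m$. For $n\le n_0$, the law of $z_n$ is
$$p_{t_n}\gamma\,\Big(1+\sum_{k=1}^3\epsilon^kh_k^{(n)}\Big)+O(c^2)$$
in $L^1$, with $h_k^{(n)}\in\mathcal P$. Moreover $h_k^{(n_0)}=h_k$ for $k\le3$.

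*Proof.* Lemma B.2 gives the expansion, since Markov kernels contract $L^1$. The vanishing of (6) through order $\epsilon^3$ uses only parity and $\sum_j\beta_j=1$. So $\mathbb E_wh_k^{(n)}=0$.

For $n\ge m$, consider the differences $h_k^{(n)}-h_k$. Once those of lower order vanish, the difference of order $k$ evolves by $S$, and it disappears after $m$ further steps. The three differences therefore vanish from steps $2m$, $3m$ and $4m$, respectively. ∎

**Lemma B.5 (Comparison).** Let $\pi_n\le2p_{t_n}\gamma$ be probability densities, and put $r_n=\mathrm{TV}(\pi_nK_{t_n}^{\delta_n},\pi_{n+1})$. The scheme with model $\hat D$, started from $\pi_0$, satisfies
$$\mathrm{TV}(z_N,\pi_N)\le\sum_nr_n+C\Big(\sum_n\mathbb E_{p_{t_n}}|\delta_n|^2\Big)^{1/2}+C\tau\varepsilon_{\rm sc}.$$

*Proof.* Maximal coupling provides a repair kernel that turns $\pi_nK_{t_n}^{\delta_n}$ into $\pi_{n+1}$ and moves the state with probability $r_n$. Let $\mathbb Q$ be the process that alternates $K_{t_n}^{\delta_n}$ with these repairs. Its marginals are exactly $\pi_n$. Let $\tilde{\mathbb P}$ use the same repairs, but take the scheme's own steps until the first move.

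Before that move, the Gaussian inputs of the two processes differ in mean by $\delta_n-e_n$, where
$$|e_n|^2\le Cc\sum_{j\le\min(m,n)}\sigma_{n-j}^{-2}\,|\hat D-D|^2(x_{n-j}).$$
The chain rule for KL divergence gives
$$\mathrm{KL}(\mathbb Q\,\|\,\tilde{\mathbb P})\le C\sum_n\mathbb E_{p_{t_n}}|\delta_n|^2+C\varepsilon_{\rm sc}^2/\vartheta.$$
The scheme agrees with $\tilde{\mathbb P}$ until the first move, which occurs with probability at most $\sum_nr_n+\mathrm{TV}(\mathbb Q,\tilde{\mathbb P})$. Pinsker's inequality completes the proof. ∎

### B.4 Proof of Theorems 4.1 and 5.1

By data processing we may assume $x_0\sim p_0$, at a cost of $\varepsilon_0$. Since $T\ge2$ and $c$ is small, we have $N>n_0$.

For $n<n_0$, use the density from Lemma B.4 and $\delta_n=0$. For $n\ge n_0$, use $\rho_{t_n}$ and $\delta$ from Lemma B.3. Each density has the form $p\gamma h$. Restrict it to $\{|h-1|\le\frac12\}$ and normalize it, to obtain $\pi_n\le2p_{t_n}\gamma$.

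By Lemma B.1 and Markov's inequality, the restriction changes the density by $O(c^7)$ in $L^1$. For $n\ge n_0$, the total mass $1+c^2\int p\chi$ changes by $O(\vartheta c^3\mathbf 1_{\chi\neq0})$ per step. Since $Nc\vartheta=\Lambda$,
$$\sum_nr_n\le C\big(c^2+Nc^7+\Lambda c^2\,\mathbf 1_{\chi\ne0}\big).$$
The $x$-marginal of $\pi_N$ is within $Cc^2$ of $p_T$.

For Theorem 4.1, take $\chi=0$. Then $\mathbb E|\delta_n|^2\le Cc^5$, and we may assume $Nc^5\le1$. Lemma B.5 bounds the discretization error by
$$C\sqrt{Nc^5}=CT^{5/2}/N^2.$$

For Theorem 5.1, take $\chi=\Phi$, so that $\mathcal F=\nabla\chi$. Then $\mathbb E|\delta_n|^2\le C(\vartheta^2c^5+c^7)$, and we may assume $Nc^7\le1$. The discretization error is at most
$$C\big(\Lambda c^2+\sqrt{Nc^7}\big)=C\big(\Lambda T^2/N^2+T^{7/2}/N^3\big).$$

In both cases, use $T\le2\tau^2\Lambda$. ∎

## C Derivations and Proofs for the Lower Bound

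### C.1 Preliminary

Coordinates decouple for product data, so it suffices to treat $d=1$. Scale so that $\sigma_0=1$. Constants may now depend on $\Lambda$. Put
$$\Theta=c^2\sqrt T\asymp\tau^5/N^2.$$
We write $O_w(r)$ for a quantity bounded by $Cr(1+|w|)^C$.

Smoothing the periodic profile $1+b\cos x+b\sin2x$ gives
$$p_\sigma^\circ=1+be^{-\sigma^2/2}\cos x+be^{-2\sigma^2}\sin2x.$$
With $\ell=\log p_\sigma^\circ$, expansion in $b$ gives
$$\langle\ell'\ell''^2\rangle=-\tfrac32b^3e^{-3\sigma^2}+O(b^4).$$
Fix $b>0$ small. Since $\mu\ne1/6$, the function
$$V(\sigma)=\frac{1-6\mu}{12}\cdot\frac{\sigma^6\langle\ell'\ell''^2\rangle}{\langle1/p_\sigma^\circ\rangle}$$
has constant sign and is bounded away from zero on $[e^{-\Lambda},1]$.

Let $K^\circ$ be the kernel (5) for $p_\sigma^\circ$ with $\vartheta=0$, and let $\mathcal F^\circ$ be (2) evaluated on the jets of $p^\circ_\sigma$. Define $Y_0$ by $Y_0'=1/(p_\sigma^\circ\langle1/p_\sigma^\circ\rangle)$ and $\langle Y_0-x\rangle=0$. By (3),
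$$V=\sigma\langle p_\sigma^\circ\mathcal F^\circ Y_0'\rangle. \tag{8}$$

### C.2 A Lemma for the Proof

**Lemma C.1 (Ratchet velocity).** There is $Y^\sigma=Y_0+\sum_{k=2}^6\epsilon^kY_k(x,w)$ such that
$$K^\circ Y^\sigma-Y^\sigma=c^3V(\sigma)+O_w(\epsilon^7).$$
For $k\ge2$, each $Y_k$ is a polynomial in $w$ whose coefficients are smooth in $(\sigma,x)$ and periodic in $x$.

*Proof.* Expand $K^\circ=\sum_k\epsilon^kK_k$. The operator $K_0$ shifts the history and satisfies $\mathbb E_wK_0=K_0^m=\mathbb E_w$. So $I-K_0$ is invertible on polynomials with zero $w$-average. On functions of $x$ alone, $K_0=I$, $K_1=0$ and $K_2=\sigma^2(\partial^2+\ell'\partial)$.

We solve
$$(K_0-I)Y_k+\sum_{j\ge1}K_jY_{k-j}=V_k$$
for constants $V_k$, in increasing order of $k$. The $w$-average of this equation is a Poisson equation on the circle for $\mathbb E_wY_{k-2}$, and exactly one constant $V_k$ makes it solvable. The remaining part determines $Y_k-\mathbb E_wY_k$. Since $K_2Y_0=0$ and $\mathbb E_wK_3Y_0=0$, we can start from $Y_0$ and $Y_1=0$. This gives
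$$K^\circ Y^\sigma-Y^\sigma=\sum_{k\le6}\epsilon^kV_k+O_w(\epsilon^7).$$

To identify the constants, average over one period against $\rho^\circ=p_\sigma^\circ\gamma\,(1+\sum_{k\le4}\epsilon^kh_k)$, with $\chi=0$. At $\vartheta=0$, the computations in Lemma B.3 use only differentiation and integration by parts. They therefore hold over a period, for test functions with periodic derivative.

In particular, $\rho^\circ K^\circ-\rho^\circ=O(\epsilon^5)$. The periodic function $Y^\sigma-Y_0$ is $O_w(\epsilon^2)$, so it contributes $O(\epsilon^7)$. By Steps 2 and 3 and by (8), $Y_0$ contributes $c^3V+O(\epsilon^7)$. ∎

### C.3 Proof of Theorem 4.2

**The data.** Let $R=M\sqrt T$, with $M\ge1$ to be chosen. Constants below do not depend on $M$. Take
$$\nu(dx)\propto(1+b\cos x+b\sin2x)\operatorname{sech}(x/R)\,dx.$$
All derivatives of $\log\operatorname{sech}$ are bounded. Hence
$$p_t(x)\propto\operatorname{sech}(x/R)\,\big(p^\circ_{\sigma_t}(x)+O(1/R)\big), \tag{9}$$
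where the error term is $O(1/R)$ in every $C^k$ norm. The jets are therefore bounded, and within $O(1/R)$ of the periodic jets.

It follows that $|w_0|\le|\xi|+C\epsilon+Cc|w|$. So all moments of $w$ stay bounded along the run. The same holds with the shift $\delta$ of Lemma B.3, which is now uniformly $O(\epsilon^5)$.

**The drift.** Put $y_n=Y^{\sigma_n}(z_n)$. Passing from $K^\circ$ to $K_{t_n}$ changes $F$ by $O_w(1/R+\vartheta)$ and the noise variance by $O(c\vartheta)$. Also $\sigma_{n+1}-\sigma_n=O(c\vartheta)$. Since $Y^\sigma-Y_0$ carries a factor $c$, Lemma C.1 gives, for $n\ge m$,
$$\mathbb E[y_{n+1}-y_n\mid z_n]=c^3V(\sigma_n)+c\,O_w(1/R+\vartheta+\epsilon^5). \tag{10}$$
The conditional second moment of $y_{n+1}-y_n$ is $O_w(c)$, and $y_n-x_n=O_w(1)$. Summing the drift and martingale parts separately gives
$$\Big\|x_n-x_0-c^3\sum_{k<n}V(\sigma_k)\Big\|_{L^2}\le C\sqrt T\,(1+\Theta\epsilon). \tag{11}$$
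At $n=N$, the deterministic sum has size comparable to $\Theta\sqrt T$.

**Large $\Theta$.** Take $M=1$. Both $p_0$ and $p_T$ have second moment $O(T)$. Consider the event
$$|x|>\tfrac12c^3\Big|\sum_{k<N}V(\sigma_k)\Big|.$$
By Chebyshev's inequality, it has probability at most $C/\Theta^2$ under $p_T$. By (11), it has probability at least $1-C(1/\Theta+\epsilon)^2$ for $x_N$. This proves the second assertion. It also proves the first when $\Theta$ exceeds a constant $\Theta_0$ and $\epsilon$ is small.

**Bounded $\Theta$.** Let $\Theta\le\Theta_0$. Let $\mathbb P$ be the law of the scheme. Let $\mathbb Q$ be its law when the shift of Lemma B.3, with $\chi=0$, is applied from step $n_0$ on.

Since $Nc^7=\Theta^2c^2$, Lemmas B.3 and B.4 put the law of $x_n$ under $\mathbb Q$ within $Cc^2$ of $p_{t_n}$ for $n\ge n_0$. Moreover,
$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le\exp\Big(\sum_n\|\delta_n\|_\infty^2\Big)\le e^{C\Theta^2}.$$
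Thus every square-integrable $G$ satisfies
$$|(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})G|\le C\Theta\,\|G\|_{L^2(\mathbb Q)}. \tag{12}$$

Put $\varphi=\arctan$, $\Psi_n=\varphi(Y^{\sigma_n}/R)$ and $\Gamma_n=K_{t_n}\Psi_{n+1}-\Psi_n$. Telescoping gives
$$(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})\Psi_N=\sum_{n_0\le n<N}\Big[(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})\Gamma_n+\mathbb E_{\mathbb Q}(K_{t_n}-K_{t_n}^\delta)\Psi_{n+1}\Big]. \tag{13}$$
By (10) and Taylor's formula,
$$\Gamma_n=\frac{c^3}RV(\sigma_n)\,\varphi'(y_n/R)+\frac cR\,O_w(1/R+\vartheta+\epsilon^5).$$
By the formula for $v_5$,
$$(K_{t_n}-K_{t_n}^\delta)\Psi_{n+1}=\frac{c^3}R\Big[\sigma_n\mathcal F^\circ Y_0'\,\varphi'(x_n/R)+O_w(\epsilon+1/R+\vartheta)\Big].$$

For smooth periodic $u$, the function $p^\circ(u-\langle p^\circ u\rangle)$ has a bounded antiderivative. So (9) and one integration by parts give
$$\mathbb E_{p_t}[u\,\varphi'(x/R)]=\langle p^\circ u\rangle\,\mathbb E_{p_t}\varphi'(x/R)+O(1/R).$$
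Together with (8), this shows that the second term in (13) equals
$$\frac{c^3}R\Big[V(\sigma_n)\,\mathbb E_{\mathbb Q}\varphi'(y_n/R)+O(\epsilon+1/R+\vartheta)\Big].$$
Its main part cancels the $\mathbb Q$-expectation of the main part of $\Gamma_n$. Applying (12) to the remainder of $\Gamma_n$ and summing, we get
$$(\mathbb E_{\mathbb P}-\mathbb E_{\mathbb Q})\Psi_N=\frac{c^3}R\sum_{n_0\le n<N}V(\sigma_n)\,\mathbb E_{\mathbb P}\varphi'(y_n/R)+\frac\Theta M\,O\Big(\frac1M+\frac1{\sqrt T}+\epsilon\Big).$$

By (11), $\mathbb E_{\mathbb P}y_n^2\le CR^2$. Jensen's inequality then bounds $\mathbb E_{\mathbb P}\varphi'(y_n/R)$ below by a positive constant. Since $V$ has constant sign, the main term has absolute value at least $c_1\Theta/M$ for some $c_1>0$.

Replacing $\Psi_N$ by $\varphi(x_N/R)$ costs $O(\Theta/R)$, by (12). Replacing the $\mathbb Q$-law of $x_N$ by $p_T$ costs $O(c^2)=O(\Theta/\sqrt T)$. As $|\varphi|\le\pi/2$,
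$$\pi\,\mathrm{TV}(x_N,p_T)\ge\frac\Theta M\Big[c_1-C\Big(\frac1M+\frac M{\sqrt T}+\epsilon\Big)\Big].$$
Fix $M$ large, and then require $T$ large and $\epsilon$ small. These requirements hold for $C\le\tau\le\sqrt N/C$ with $C$ large enough, and they make the bracket at least $c_1/2$. This proves the first assertion. ∎
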